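# Exact Rates of Strong Consistency for the State Probabilities of Finite-State Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract** The state probabilities of a time-inhomogeneous Markov process with $k$ states are estimated by the relative frequencies among $n$ independent paths. We determine the expected uniform error, up to factors depending only on $k$ and an additive term $1/n$. The answer is an explicit function of the transition probabilities, and no condition on intensities or on the number of jumps is needed. Necessary and sufficient conditions follow for strong consistency, for the almost sure rate $\sqrt{\log(n)/n}$ and for the functional central limit theorem. The rates come from Bennett's inequality, applied along a number of partitions of the time axis that depends only on $k$.

**Keywords** empirical process · multi-state model · random set · Glivenko–Cantelli theorem · Donsker class · Bennett's inequality

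**Mathematics Subject Classification** 62G20 · 62G30 · 62M05 · 60F15 · 60F17

## 1 Introduction

The share of a sample that occupies a given state at time $t$ is a basic quantity of event history analysis. It estimates the state probability, and it is the denominator of the Nelson–Aalen estimate and of kernel estimates of the hazard rate. For a single lifetime it is an empirical distribution function, whose uniform rate is the same for all continuous distributions. This changes once states can be re-entered.

Poniatowski and Weißbach (n.d.) base their theory of delta sequence ratios on finite-state processes. They require the denominator to converge uniformly at the rate $\sqrt{\log(n)/n}$, and their Theorem 2 asserts this rate for the coverage frequency of arbitrary random sets. The proof applies the Bennett–Hoeffding inequality at each fixed time. The passage to the supremum needs a further condition. It is harmless for the intervals in their applications, but Section 5.2 shows that it fails for a three-state Markov process whose paths have finitely many jumps. This raises the question of what the true rate is.

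Sufficient conditions have long been known. Càdlàg paths give consistency (Ranga Rao 1963), moment conditions on the increments give a central limit theorem (Hahn 1978), and the counting process theory assumes finite cumulative intensities (Aalen and Johansen 1978; Andersen et al 1993). General classes of sets are characterized by random entropies and Gaussian limits (Vapnik and Chervonenkis 1971; Giné and Zinn 1984; Talagrand 1988), or by the existence of suitable decompositions (Talagrand 2021). These criteria are not formulas in the parameters of a model. Such a formula is known when the states at different times are *independent*. There Cohen and Kontorovich (2023) characterized consistency, and Blanchard and Voráček (2024) found the exact order of the error. Blanchard, Cohen and Kontorovich (2024) took up the dependent case, gave bounds by covering numbers and left a characterization open.

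This paper gives the characterization for all Markov processes with finitely many states. We count the disjoint time intervals in which a state of probability at least $q$ sends mass at least $\varepsilon$ away from its most likely destination. The growth exponent of this count is called $D(q)$. Up to the constants and the term $1/n$ mentioned in the abstract, the expected uniform error is the value of $q$ at which $D(q)$ crosses $nq$.

The main tool is a hierarchy of partitions whose depth is bounded by the number of states. It has relatives elsewhere. Buldygin and Solntsev (1997) reduce the almost sure convergence of matrix-normed sums of independent vectors to conditions on blocks, and Simon (1990) factorizes products in a finite semigroup with bounded depth. The tracks in Section A.3 resemble the jets in the decomposition of nonhomogeneous chains (see Sonin 2008). The versions needed here are proved in full.

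## 2 Model and Notation

The following assumptions are in force throughout.

- **(M1)** The time set $T$ is countable and totally ordered.
- **(M2)** $(X_t)_{t\in T}$ is a Markov process with states $1,\dots,k$.
- **(M3)** $X^1,X^2,\dots$ are independent copies of $X$.

For right-continuous paths on a compact interval, take for $T$ a countable dense set containing the right endpoint. This does not change any supremum over time. We add a time $o$ before $T$ and put $X_o=1$.

Let $p_t$ be the row vector of state probabilities and $P_{st}$ the transition matrix, with rows at states of probability zero chosen arbitrarily. We write $e_i$ for the unit vectors, $\|\cdot\|$ for the $\ell_1$-norm and $v(B)=\sum_{i\in B}v(i)$. The estimate and its errors are

$$\hat p_t:=\frac1n\sum_{\nu=1}^n e_{X^\nu_t},\qquad Z_t:=\hat p_t-p_t,\qquad U_n:=\sup_{t\in T}\|Z_t\| .$$

Consider the general estimator $G_n(t)=n^{-1}\sum_\nu\mathbf 1_{\{t\in H_\nu\}}\Gamma_\nu^t$ of Poniatowski and Weißbach. Its error is at most $\Gamma_{max}U_n$ whenever $\mathbf 1_{\{t\in H\}}\Gamma^t\in[0,\Gamma_{max}]$ is a function of $t$ and $X_t$.

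A *split* is a triple $(s,t,i)$ of two times $s<t$ in $T\cup\{o\}$ and a state $i$. Its *pool* is $p_s(i)$, and its *size* is

$$\varepsilon(s,t,i):=p_s(i)\Big(1-\max_jP_{st}(i,j)\Big).$$

Splits $(s_r,t_r,i_r)$ are *disjoint* if they can be ordered so that $t_r\le s_{r+1}$. Let $M(\varepsilon,q)\le\infty$ be the largest number of disjoint splits with size at least $\varepsilon$ and pool at least $q$. We define

$$D(q):=\sup_{\varepsilon>0}\frac{\log(1+M(\varepsilon,q))}{\log(1+q/\varepsilon)},\qquad \delta_n:=\sup_{q>0}\min\Big\{q,\frac{D(q)}n\Big\}. \tag{1}$$

Let $D_0(q)$ be the first supremum restricted to $\varepsilon\le q$.

The function $D$ is nonincreasing and vanishes for $q>1$. Hence

$$\delta_n\le\max\{q,D(q)/n\}\ \text{ for all } q,\qquad D(q)<nq\ \text{ for } q>\delta_n. \tag{2}$$

A size never exceeds its pool, so $M(\varepsilon,q)=M(\varepsilon,\varepsilon)$ for $\varepsilon\ge q$. Since $\log(1+x)\ge x\log2$ on $[0,1]$, it follows that

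$$\log(1+M(\varepsilon,q))\le\frac{\varepsilon D_0(\varepsilon)}{q}\log\Big(1+\frac q\varepsilon\Big)\quad(\varepsilon\ge q),\qquad qD(q)\le\sup_{\varepsilon\ge q}\varepsilon D_0(\varepsilon). \tag{3}$$

We call $X$ *nondegenerate* if some $X_t$ is not almost surely constant. The split $(o,t,1)$ then has positive size. Consequently $D(q)\ge c/q$ for $q\le1$ and $\delta_n\ge cn^{-1/2}$, with some $c>0$ depending on $X$.

## 3 General exponential bound

The part of the error that arises between times $s$ and $t$ is

$$\xi(s,t):=\hat p_t-\hat p_sP_{st}=Z_t-Z_sP_{st}.$$

In particular $\xi(o,t)=Z_t$. For a set $J$ of times put

$$V_n(\delta,J):=\sup\sum_r\Big(1+\frac{\delta}{\varepsilon_r}\Big)^{-n\delta}.$$

The supremum runs over finite families of disjoint splits with times in $J$, pools at least $\delta$ and sizes $\varepsilon_r>0$. Each term has the form of Bennett's bound for one split.

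**Theorem 1** *Under (M1)–(M3) there is a constant $C_k=\mathscr O(k^28^k)$, depending only on $k$, with the following property. For every $J\subseteq T\cup\{o\}$ with a least element $s$, and every $\delta\ge1/n$,*

$$P\Big\{\sup_{t\in J}\|\xi(s,t)\|>C_k\delta\Big\}\le C_k\big(V_n(\delta,J)+e^{-n\delta}\big).$$

The bound involves no entropy integral, and splits with a pool below $\delta$ do not enter it, however many there are. To prove it, we cut time into epochs that contain no split of size $\delta$ or more. At the boundaries of the epochs the error obeys a linear recursion with martingale noise. Inside an epoch we count the paths that have left their most likely route. Both parts rest on the partitions constructed in Section A.2. The details are in Section A.3.

## 4 Exact rate of global consistency

Theorem 1 has a converse, and together they determine the error.

**Theorem 2** *Under (M1)–(M3) there are absolute constants $c,C>0$ such that, for all $n\ge1$,*

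$$c\,\delta_n-\frac1n\ \le\ EU_n\ \le\ C\,9^k\Big(\delta_n+\frac1n\Big).$$

*If $n\delta_n\ge480$, then $P\{U_n\ge\delta_n/480\}\ge1/17$.*

**Theorem 3** *Under (M1)–(M3), for nondegenerate $X$, there is a constant $0<\Lambda<\infty$ such that*

$$P\left\{\limsup_{n\to\infty}\frac{U_n}{\delta_n+\sqrt{\log\log(n)/n}}=\Lambda\right\}=1 .$$

*Moreover, the following equivalences hold, where the bounds on $D$ refer to $q\to0$.*

1. *$U_n\to0$ almost surely if and only if $D(q)<\infty$ for every $q>0$.*
2. *$U_n=\mathscr O(\sqrt{\log(n)/n})$ almost surely if and only if $qD(q)=\mathscr O(\log(1/q))$.*
3. *$U_n=\mathscr O(\sqrt{\log\log(n)/n})$ almost surely if and only if $qD(q)=\mathscr O(\log\log(1/q))$.*
4. *$EU_n=\mathscr O(n^{-1/2})$ if and only if $qD(q)=\mathscr O(1)$.*

The second statement is the exact condition under which the rate of Poniatowski and Weißbach holds for all states of a Markov process.

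**Theorem 4** *Under (M1)–(M3), the process $\sqrt n(\hat p-p)$ converges weakly in $\ell^\infty(T)^k$ to a tight Gaussian process if and only if*

$$\lim_{q\to0}qD_0(q)=0 .$$

The proofs are given in Sections A.4 to A.6. We do not determine $\Lambda$, and we do not claim that the dependence on $k$ is optimal.

## 5 Applications

### 5.1 Independent coordinates

Let $X_1,X_2,\dots$ be independent indicators with success probabilities $1/2\ge\pi_1\ge\pi_2\ge\cdots$. The split $(s,t,i)$ has size $p_s(i)\pi_t$, and at each time some state has probability at least $1/2$. For $q\le1/2$, the count $M(\varepsilon,q)$ therefore lies between $\#\{t:\pi_t\ge2\varepsilon\}$ and $\#\{t:\pi_t\ge\varepsilon\}$. Thus

$$D(q)\asymp\sup_t\frac{\log(1+t)}{\log(1+q/\pi_t)} .$$

In this case Theorems 2 and 3 return the consistency criterion of Cohen and Kontorovich (2023) and, up to the term $1/n$, the rate of Blanchard and Voráček (2024).

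### 5.2 Processes with finitely many jumps

Let $N$ be the number of jumps of $X$, that is, the supremum of the number of changes of state along finite subsets of $T$.

**Theorem 5** *Assume (M1)–(M3), and let $y\to\infty$ in the following conditions.*

1. *If $P\{N>y\}=\mathscr O(\log\log y/\log y)$, then $U_n=\mathscr O(\sqrt{\log(n)/n})$ almost surely.*
2. *If $P\{N>y\}=\mathscr O(1/\log y)$, then $EU_n=\mathscr O(n^{-1/2})$.*
3. *If $P\{N>y\}=o(1/\log y)$, then the central limit theorem of Theorem 4 holds.*

*Proof* We may assume that $X$ is nondegenerate. For $q\le1$, let $K=K(q)$ be the least positive integer with $P\{N\ge K\}\le q/2$. Take $M$ disjoint splits of size at least $\varepsilon$ and pool at least $q$, in increasing order, none starting at $o$. Let $E_r$ be the event that $X_{s_r}=i_r\ne X_{t_r}$ and that fewer than $K$ of $E_1,\dots,E_{r-1}$ have occurred. By the Markov property,

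$$P(E_r)\ge\big(p_{s_r}(i_r)-q/2\big)\big(1-P_{s_rt_r}(i_r,i_r)\big)\ge\varepsilon/2 .$$

At most $K$ of these events occur, so $M\le2K/\varepsilon$. At most one split of a disjoint family starts at $o$. Hence $M(\varepsilon,q)\le1+2K/\varepsilon$, which gives

$$D_0(q)\le1+\log_2\big(4K(q)/q\big). \tag{4}$$

The three hypotheses make $q\log K(q)$ of order $\mathscr O(\log(1/q))$, $\mathscr O(1)$ and $o(1)$, respectively. Now apply (3) and Theorems 3 and 4. □

**Example.** Take an illness-death model with recovery, observed at the rational times of $[0,1]$. The time of death is uniform on $(0,1)$. Independently, a living individual starts in either of two states with probability $1/2$ and switches between them with intensity

$$\alpha(t)=\exp\{(1-t)^{-b}\},\qquad b>0 .$$

The paths have finitely many jumps. Given death at $1-u$, the number of switches is Poisson, and the logarithm of its mean is asymptotic to $u^{-b}$ as $u\to0$. Hence $P\{N>y\}\asymp(\log y)^{-1/b}$, and (4) gives $D_0(q)=\mathscr O(q^{-b})$.

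For the converse let $q$ be small. On $[1-12q,1-6q]$ each living state has probability at least $3q$. This interval contains at least $q\exp\{(12q)^{-b}\}$ disjoint intervals over which $\alpha$ has integral at least $1$. Over each of them, all transition probabilities out of a living state are at most $(1+e^{-2})/2<2/3$, so the split has size at least $q$. Therefore $D_0(q)\asymp q^{-b}$, and (3) gives $D(q)\asymp q^{-\max(1,b)}$. There are three regimes.

- For $b<1$ the central limit theorem holds.
- For $b=1$ it fails, although $EU_n\asymp n^{-1/2}$. So $o$ cannot be replaced by $\mathscr O$ in Theorem 5(3).
- For $b>1$ the exact order of $U_n$, in the mean and in the sense of Theorem 3, is $n^{-1/(1+b)}$.

The error for the state of death is that of an empirical distribution function, and the three errors add up to zero. For $b>1$, each living state therefore has the slow rate. The random set of times spent in such a state, with $\Gamma\equiv1$, satisfies conditions (G1)–(G4) of Poniatowski and Weißbach and violates the conclusion of their Theorem 2.

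### 5.3 Markov random sets

If the indicator of a random set is itself a Markov process, then $k=2$. In this case there are no intermediate rates.

**Theorem 6** *Assume (M1)–(M3) with $k=2$. If $M(\varepsilon,1/2)=\mathscr O(\varepsilon^{-a})$ as $\varepsilon\to0$ for some $a<\infty$, then the central limit theorem holds and $U_n=\mathscr O(\sqrt{\log\log(n)/n})$ almost surely. Otherwise $\limsup U_n>0$ almost surely.*

*Proof* We may assume that $X$ is nondegenerate. Without polynomial growth we have $D(1/2)=\infty$ and $\delta_n\ge1/2$, so Theorem 3 gives the last claim.

Now take $g=\lfloor1/\varepsilon\rfloor+1$ disjoint splits of size at least $\varepsilon$. Suppose that their time span contains no split with pool at least $1/2$ and size at least $\varepsilon/4$. Put $u_t=\min_ip_t(i)$. For $s<t$ in the span, the larger state at time $s$ sends all but $\varepsilon/4$ of its mass to one state, so $u_t\le u_s+\varepsilon/4$. In each of the $g$ given splits the smaller state sends at least $\varepsilon$ to that same state, so there $u_t\le u_s-3\varepsilon/4$. The last value of $u$ is then at most $1/2-g\varepsilon/2<0$, which is impossible.

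Grouping splits $g$ at a time gives $M(\varepsilon,q)\le g\,(1+M(\varepsilon/4,1/2))$ for all $q$. Polynomial growth thus implies $D_0(q)=\mathscr O(\log(1/q))$. Now (3) and Theorems 3 and 4 apply. □

The indicator of a living state in the preceding example shows that Theorem 6 needs the Markov property.

### 5.4 Ratio estimate under delayed entry and censoring

Let $T\subseteq\mathbb R$, and let path $\nu$ be observed only in a window $[L^\nu,R^\nu]$. The natural estimate is the ratio

$$\tilde p_t:=\frac{\sum_{\nu\le n}\mathbf 1_{\{L^\nu\le t\le R^\nu\}}\,e_{X_t^\nu}}{\sum_{\nu\le n}\mathbf 1_{\{L^\nu\le t\le R^\nu\}}} .$$

**Theorem 7** *Assume (M1)–(M3). Let the windows be i.i.d., independent of the paths, with $L\le R$ and $\inf_{t\in T}P\{L\le t\le R\}>0$. Then, almost surely,*

$$\sup_{t\in T}\|\tilde p_t-p_t\|=\mathscr O\big(\delta_n+\sqrt{\log\log(n)/n}\big).$$

*Proof* By the Glivenko–Cantelli theorem, the denominator eventually exceeds a positive multiple of $n$, uniformly in $t$. It remains to bound

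$$W_n:=\sup_t\Big\|\sum_{\nu\le n}\big(\mathbf 1_{\{L^\nu\le t\}}-\mathbf 1_{\{R^\nu<t\}}\big)\big(e_{X^\nu_t}-p_t\big)\Big\| .$$

Condition on the windows and order the paths once by $L^\nu$ and once by $R^\nu$. Each of the two sums is then a partial sum of i.i.d. terms. Inequality (12) in Section A.5 yields

$$EW_n\le2E\max_{j\le n}jU_j\le2nEU_n+4\sqrt n .$$

The blocking argument of Section A.5 applies to $W_n$, with differences bounded by $4$ instead of $2$. □

## References

Aalen OO, Johansen S (1978) An empirical transition matrix for non-homogeneous Markov chains based on censored observations. Scandinavian Journal of Statistics 5:141–150

Andersen PK, Borgan Ø, Gill RD, Keiding N (1993) Statistical Models Based on Counting Processes. Springer

Bennett G (1962) Probability inequalities for the sum of independent random variables. Journal of the American Statistical Association 57:33–45

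Blanchard M, Cohen D, Kontorovich A (2024) Correlated binomial process. Conference on Learning Theory, PMLR 247

Blanchard M, Voráček V (2024) Tight bounds for local Glivenko–Cantelli. Algorithmic Learning Theory, PMLR 237

Buldygin V, Solntsev S (1997) Asymptotic Behaviour of Linearly Transformed Sums of Random Variables. Kluwer

Cohen D, Kontorovich A (2023) Local Glivenko–Cantelli. Conference on Learning Theory, PMLR 195

Giné E, Zinn J (1984) Some limit theorems for empirical processes. Annals of Probability 12:929–989

Hahn MG (1978) Central limit theorems in $D[0,1]$. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 44:89–101

Hewitt E, Savage LJ (1955) Symmetric measures on Cartesian products. Transactions of the American Mathematical Society 80:470–501

Jogdeo K, Samuels SM (1968) Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. Annals of Mathematical Statistics 39:1191–1195

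McDiarmid C (1989) On the method of bounded differences. In: Surveys in Combinatorics, Cambridge University Press, pp 148–188

Poniatowski W, Weißbach R (n.d.) Strong consistency for delta sequence ratios. Manuscript, Technische Universität Dortmund

Ranga Rao R (1963) The law of large numbers for $D[0,1]$-valued random variables. Theory of Probability and its Applications 8:70–74

Simon I (1990) Factorization forests of finite height. Theoretical Computer Science 72:65–94

Sonin IM (2008) The decomposition-separation theorem for finite nonhomogeneous Markov chains and related problems. IMS Collections 4:1–15

Talagrand M (1988) Donsker classes of sets. Probability Theory and Related Fields 78:169–191

Talagrand M (2021) Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems, 2nd edn. Springer

van der Vaart AW, Wellner JA (1996) Weak Convergence and Empirical Processes. Springer

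Vapnik VN, Chervonenkis AY (1971) On the uniform convergence of relative frequencies of events to their probabilities. Theory of Probability and its Applications 16:264–280

## A Proofs

### A.1 Tail bounds for sums

Let $\bar Y$ be the mean of $n$ i.i.d. centered variables that are at most $1$ and have variance at most $v$. Bennett's (1962) bound for the moment generating function and Doob's inequality give, for any finite filtration,

$$P\Big\{\max_tE(\bar Y\mid\mathscr F_t)\ge x\Big\}\le(1+x/v)^{-nx/2}. \tag{5}$$

Here we used $(1+y)\log(1+y)-y\ge\frac y2\log(1+y)$. We also use Chernoff's bound

$$P\{\mathrm{Bin}(n,\pi)\ge y\}\le(en\pi/y)^y,\qquad y>0. \tag{6}$$

A sum $S$ of independent indicators satisfies $P\{S\ge\lfloor ES\rfloor\}\ge1/2$ (Jogdeo and Samuels 1968).

**Lemma 1** *Let $0<\pi\le1/2$, $\mu=n_0\pi$ and $1\le x\le n_0/4$. Then*

$$P\{\mathrm{Bin}(n_0,\pi)\ge\mu+x\}\ge\tfrac14(1+x/\mu)^{-20x}.$$

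*Proof* Put $y=2x\le n_0-\mu$. Under the success probability $\pi+y/n_0$ the event has probability at least $1/2$, by the median bound. The Kullback–Leibler divergence of this law from the original one is

$$\begin{aligned}I&=(\mu+y)\log\Big(1+\frac y\mu\Big)+(n_0-\mu-y)\log\Big(1-\frac y{n_0-\mu}\Big)\\&\le y\log\Big(1+\frac y\mu\Big)+\frac{y^2}{n_0-\mu}\ \le\ \Big(1+\frac1{\log2}\Big)y\log\Big(1+\frac y\mu\Big)\ \le\ 10x\log\Big(1+\frac x\mu\Big).\end{aligned}$$

If $p$ is the probability in question, the data processing inequality gives $I\ge\frac12\log(1/p)-\log2$. □

### A.2 Partitions of bounded depth

Let $Q_1,\dots,Q_\tau$ be $k\times k$ matrices with $\|vQ_t\|\le\|v\|$ for all $v$, and put $Q_{st}=Q_{s+1}\cdots Q_t$. A *block* is a set $(s,t]$ of consecutive steps. In a sequence of nested partitions, the *children* of a block are the blocks of the next partition that it contains. Put $A:=2\cdot8^k$.

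**Lemma 2** *There are nested partitions $\mathscr P_0,\dots,\mathscr P_{2k+1}$ of $(0,\tau]$ into blocks, beginning with the whole set and ending with single steps, with the following property. If $(a,b]$ is a child of $(s,u]$ and $a>s$, then*

$$\|vQ_{ab}\|\le A\|vQ_{au}\|+\tfrac13\|v\|\qquad\text{for all }v\in\mathbb R^k. \tag{7}$$

*Proof* Say that $(s,u]$ *keeps $j$ dimensions* if $\|wQ_{su}\|\ge8^{-j}\|w\|$ on some $j$-dimensional subspace $W$. In that case $(a,u]$ also keeps $j$ dimensions for $s\le a<u$, as the subspace $WQ_{sa}$ shows.

We construct the partitions so that each block of $\mathscr P_{2j}$ is a single step or keeps $j$ dimensions. This is true for $j=0$. To obtain $\mathscr P_{2j+1}$, cut each block $(s,u]$ from left to right. A child starting at $a$ ends at the first $b$ for which $(a,b]$ does not keep $j+1$ dimensions, or at $u$ if there is no such $b$. To obtain $\mathscr P_{2j+2}$, detach the last step from each block of $\mathscr P_{2j+1}$. What remains of the block, if anything, keeps $j+1$ dimensions. Since no block keeps $k+1$ dimensions, $\mathscr P_{2k+1}$ consists of single steps.

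Inequality (7) is trivial for $b=u$, and this settles the passage from $\mathscr P_{2j+1}$ to $\mathscr P_{2j+2}$. In the remaining case $(a,u]$ keeps $j$ dimensions, with subspace $W$, while $(a,b]$ does not keep $j+1$. Put $\theta=8^{-j}$.

For $v\in W$ we have $\|vQ_{ab}\|\le\|v\|\le\theta^{-1}\|vQ_{au}\|$. For $v\notin W$, the span of $v$ and $W$ contains a vector $y$ with $\|yQ_{ab}\|<\frac\theta8\|y\|$. This vector is not in $W$, so after scaling $y=v-w$ with $w\in W$. Then

$$\theta\|w\|\le\|wQ_{au}\|\le\|vQ_{au}\|+\tfrac\theta8(\|v\|+\|w\|),$$

which gives $\|w\|\le\frac8{7\theta}\|vQ_{au}\|+\frac17\|v\|$. Finally,

$$\|vQ_{ab}\|\le\|w\|+\tfrac18(\|v\|+\|w\|)\le\tfrac9{7\theta}\|vQ_{au}\|+\tfrac27\|v\| .\qquad□$$

Each time $t$ is reached by a *chain* $0=t_0\le t_1\le\dots\le t_{2k+1}=t$. For $h\ge1$, let $t_h$ be the largest endpoint of $\mathscr P_h$ that does not exceed $t$. Whenever $t_h<t_{h+1}$, the time $t_h$ is the left end of a block of $\mathscr P_h$, and $t_{h+1}$ is the right end of one of its children.

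### A.3 The exponential bound

By monotone convergence it suffices to prove Theorem 1 for $J=\{0,1,\dots,\tau\}$, with an arbitrary law of $X_0$. We take $P_{st}$ to be the product of the one-step matrices, so that

$$\xi(s,u)=\xi(s,t)P_{tu}+\xi(t,u)\qquad(s\le t\le u). \tag{8}$$

Put $m=n\delta\ge1$ and $V=V_n(\delta,J)$. The proof has four steps.

**Step 1: epochs.** Let $s_0=0$. Given $s_l<\tau$, let $s_{l+1}$ be the first time $t$ for which $[s_l,t]$ contains a split of size at least $\delta$, or $\tau$ if there is none. Let $s_L=\tau$. Such a split has pool at least $\delta$ and contributes at least $2^{-m}$ to the sum defining $V$. Hence

$$L\le1+2^mV. \tag{9}$$

All splits within an *epoch* $[s_l,s_{l+1})$ have size less than $\delta$.

**Step 2: the boundaries of the epochs.** In this step only the times $s_0,\dots,s_L$ are used. Apply Lemma 2 to the matrices $P_{s_{l-1}s_l}$. Let $\Xi$ be the maximum of $\|\xi(a,t)P_{tu}\|$ over all blocks $(a,u]$ of all the partitions and all $t\in(a,u]$.

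Take a block whose children have endpoints $a_0<a_1<\dots$, and put $y_l=\xi(a_0,a_l)$. Then $y_0=0$, and (7) and (8) give

$$\|y_l\|\le A\,\Xi+\tfrac13\|y_{l-1}\|+\Xi .$$

Thus $\|y_l\|\le\frac32(A+1)\Xi$. Adding along chains by (8), we get

$$\max_l\|\xi(0,s_l)\|\le\tfrac32(2k+1)(A+1)\,\Xi .$$

For a block $(a,u]$ we have $\xi(a,t)P_{tu}=E(\xi(a,u)\mid\mathscr F_t)$, where $\mathscr F_t$ is generated by the $n$ paths up to time $t$. The entries of this vector add up to zero, so its norm is twice its largest value on a set $B$ of states. The variable $\xi(a,u)(B)$ is the mean of $n$ copies of $\mathbf 1_{\{X_u\in B\}}-P_{au}(X_a,B)$, whose variance is

$$\sum_ip_a(i)P_{au}(i,B)\big(1-P_{au}(i,B)\big)\le k\bar\varepsilon,\qquad\bar\varepsilon:=\max_i\varepsilon(a,u,i). \tag{10}$$

By (5) with $x=6k\delta$, this block makes $\Xi$ exceed $12k\delta$ with probability at most $2^k(1+\delta/\bar\varepsilon)^{-3m}$. Within one partition, the blocks with $\bar\varepsilon\ge\delta$ contribute at most $2^kV$ in total. The others contribute at most $2^kL8^{-m}$. By (9),

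$$P\{\Xi>12k\delta\}\le(2k+2)2^k(2V+e^{-m}).$$

**Step 3: paths that leave their track.** Fix an epoch with first time $s$, and let $V'$ be $V_n(\delta,\cdot)$ evaluated on this epoch. Call a state $i$ *heavy* if $p_s(i)\ge4\delta$, and fix such a state. For $t$ in the epoch let $j_t$ maximize $P_{st}(i,\cdot)$, so that $j_s=i$. A path is *on track* at $t$ if $X_t=j_t$.

We have $P\{X_s=i,X_t\ne j_t\}<\delta$, and hence $p_t(j_t)\ge\frac34p_s(i)\ge\delta$. For $r<t$ in the epoch, $P\{X_r=j_r,X_t=j_t\}\ge2\delta$. Since the split $(r,t,j_r)$ has size less than $\delta$, the state $j_t$ must maximize $P_{rt}(j_r,\cdot)$. It follows that

$$p_s(i)\big(1-P_{rt}(j_r,j_t)\big)\le2\,\varepsilon(r,t,j_r).$$

For $a<b$ in the epoch define

$$E(a,b):=\{X_s=i,\ X_b\ne j_b,\ X_r=j_r\text{ for some }r\in[a,b)\},\qquad\varepsilon^*(a,b):=\max_{a\le r<b}\varepsilon(r,b,j_r).$$

Stopping at the first time on track in $[a,b)$ shows that $P(E(a,b))\le2\varepsilon^*(a,b)$. Each $\varepsilon^*(a,b)$ is the size of a split in $[a,b]$ with pool at least $\delta$, and it is less than $\delta$. Every partition of the steps of the epoch into blocks therefore satisfies

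$$\sum\varepsilon^*(a,b)^m\le(2\delta)^mV'. \tag{11}$$

Now apply Lemma 2 to the substochastic matrices

$$Q_t(x,y):=P_{t-1,t}(x,y)\,\mathbf 1_{\{x\ne j_{t-1},\ y\ne j_t\}} .$$

For $x\neq j_t$, the number $\|e_xQ_{tu}\|$ is the probability of remaining off track from $(t,x)$ through time $u$.

Take a block $(a_0,u]$ whose children have endpoints $a_0<a_1<\dots$. Let $\sigma$ be the first $t\in(a_0,u]$ at which $E(a_0,t)$ occurs and $\|e_{X_t}Q_{tu}\|\ge1/(6A)$, with $\sigma=\infty$ if there is none. Put

$$F:=\{\sigma\le u\},\qquad G_l:=E(a_0,a_l)\cap\{\sigma>a_l\},\qquad G_0:=\emptyset .$$

Then $E(a_0,a_l)\subseteq F\cup G_l$. The strong Markov property at $\sigma$ gives

$$P(F)\le6A\,P(E(a_0,u))\le12A\,\varepsilon^*(a_0,u).$$

If $G_l$ occurs and $E(a_{l-1},a_l)$ does not, then $G_{l-1}$ occurs and the path is off track throughout $[a_{l-1},a_l]$. Let $v(x)=P(G_{l-1}\cap\{X_{a_{l-1}}=x\})$. The definition of $\sigma$ gives $\|vQ_{a_{l-1}u}\|\le\|v\|/(6A)$. By (7), $\|vQ_{a_{l-1}a_l}\|\le\|v\|/2$. Consequently

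$$P(G_l)\le2\varepsilon^*(a_{l-1},a_l)+\tfrac12P(G_{l-1}),$$

and Minkowski's inequality yields $\sum_lP(G_l)^m\le4^m\sum_l\varepsilon^*(a_{l-1},a_l)^m$.

Let $\mathscr E$ consist of the events $F$ and $G_l$ for all blocks of $\mathscr P_0,\dots,\mathscr P_{2k}$. By (11),

$$\sum_{E\in\mathscr E}P(E)^m\le(4k+2)(24A\delta)^mV'.$$

For $t>s$, the event $\{X_s=i,X_t\ne j_t\}$ is contained in the union of the events $E(t_h,t_{h+1})$ along the chain of $t$. Indeed, the last time on track before $t$ lies in one of the intervals $[t_h,t_{h+1})$. So this event is covered by at most $4k+2$ members of $\mathscr E$.

By (6), an event $E\in\mathscr E$ occurs for at least $24eAm$ of the $n$ paths with probability at most $(P(E)/(24A\delta))^m$. This bound is trivial when its base exceeds $1$. We sum it over $\mathscr E$, over the epochs and over the heavy states. Outside an event of probability at most $k(4k+2)V$, for all epochs, heavy states $i$ and times $t$ in the epoch,

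$$\#\{\nu:X_s^\nu=i,\ X^\nu_t\ne j_t\}\le24eA(4k+2)\,n\delta .$$

**Step 4: combination.** By (6) and (9), outside a further event of probability at most

$$(k+1)Le^{-29m}\le(k+1)(V+e^{-m}),$$

two more bounds hold at the start $s$ of every epoch. The states that are not heavy have total empirical mass at most $4e^2k\delta$, and $\hat p_s(i)\le e^2p_s(i)$ for all heavy $i$.

Now $\xi(s,t)$ is the average of the vectors $e_{X^\nu_t}-P_{st}(X_s^\nu,\cdot)$, each of norm at most $2$. If $X_s^\nu=i$ is heavy, the norm is at most $2\cdot\mathbf 1_{\{X^\nu_t\ne j_t\}}+2\delta/p_s(i)$. Therefore

$$\|\xi(s,t)\|\le\big(10e^2k+48eAk(4k+2)\big)\delta$$

throughout every epoch. Together with Step 2 and (8), this proves Theorem 1. □

### A.4 The error in the mean

We first prove the upper bound in Theorem 2. Put $\delta=\delta_n+1/n$, so that $D(\delta)<n\delta$ by (2). Consider disjoint splits with pools at least $\delta$, and let $\varepsilon_j$ be the $j$-th largest size. Then

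$$1+j\le1+M(\varepsilon_j,\delta)\le(1+\delta/\varepsilon_j)^{n\delta}.$$

For $\lambda\ge2$ it follows that $V_n(\lambda\delta,T\cup\{o\})\le\sum_{j\ge1}(1+j)^{-\lambda}\le2^{2-\lambda}$. Theorem 1 gives

$$P\{U_n>C_k\lambda\delta\}\le5C_k2^{-\lambda}.$$

Integration yields $EU_n=\mathscr O(C_k\log C_k)\,\delta$, as required.

The lower bound comes from the next lemma.

**Lemma 3** *Let $(s_r,t_r,i_r)$, $r=1,\dots,M$, be disjoint splits with size at least $\varepsilon$ and pool at least $q$. Suppose that*

$$2/n\le\delta\le q/8,\qquad(1+\delta/\varepsilon)^{120n\delta}\le1+M .$$

*Then there are sets $B_r$ of states such that, with probability at least $1/17$, some $r$ satisfies $\|Z_{s_r}\|\ge q$ or $\xi(s_r,t_r)(B_r)\ge\delta/2$.*

*Proof* Fix one split $(s,t,i)$ and put $\rho=\max_jP_{st}(i,j)$. There is a set $B$ for which $\pi=P_{st}(i,B)$ lies in $[(1-\rho)/3,1/2]$. If $\rho\ge1/2$, take the complement of a most likely state. Otherwise, collect states in decreasing order of probability until the mass reaches $1/3$, and pass to the complement if it then exceeds $1/2$.

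Condition on $\mathscr F_s$ and suppose that $\|Z_s\|<q$. The number $n_0$ of paths in state $i$ is at least $np_s(i)/2$. Thus $n_0\pi\ge n\varepsilon/6$ and $n\delta\le n_0/4$. By Lemma 1, the number of these paths that are in $B$ at time $t$ exceeds its mean by at least $n\delta$ with probability at least

$$\tfrac14(1+6\delta/\varepsilon)^{-20n\delta}\ge\tfrac14(1+\delta/\varepsilon)^{-120n\delta}\ge\frac1{4(1+M)} .$$

Independently, with probability at least $1/2$, the number of other paths in $B$ is at least its mean minus $1$. Hence $\xi(s,t)(B)\ge\delta/2$ with conditional probability at least $1/(8(1+M))$.

Apply this to the splits in increasing order. The probability that neither alternative ever occurs is at most $\exp\{-M/(8(1+M))\}\le e^{-1/16}<16/17$. □

Suppose that $n\delta_n\ge480$. By (1) there are $q>\delta_n/2$, $\varepsilon>0$ and a finite $M\le M(\varepsilon,q)$ with $1+M\ge(1+q/\varepsilon)^{n\delta_n/2}$. Lemma 3 applies with $\delta=\delta_n/240$. Its second alternative implies $2U_n\ge\|\xi(s_r,t_r)\|\ge\delta$. So either alternative gives $U_n\ge\delta_n/480$. If $n\delta_n<480$, the lower bound for $EU_n$ is trivial for $c\le1/480$. This proves Theorem 2. □

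### A.5 Almost sure convergence

The sequence $nU_n$ is a submartingale, and replacing one path changes $nU_n$ by at most $2$. McDiarmid's (1989) bound for the moment generating function and Doob's inequality give

$$P\Big\{\max_{j\le n}jU_j\ge nEU_n+y\Big\}\le e^{-y^2/(2n)}. \tag{12}$$

Put $\ell_n=\sqrt{\log\log(n)/n}$. Take $n=2^l$ and $y=2n\ell_n$ in (12) and use the Borel–Cantelli lemma. Since $\delta_n$ is nonincreasing, Theorem 2 yields $U_n=\mathscr O(\delta_n+\ell_n)$ almost surely.

By the zero-one law of Hewitt and Savage (1955), the upper limit in Theorem 3 is almost surely a constant $\Lambda$. If $\delta_n\le\ell_n$ for all large $n$, the law of the iterated logarithm at one nondegenerate time shows that $\Lambda>0$. Otherwise the second part of Theorem 2 applies along a subsequence with $\delta_n>\ell_n$. Then $U_n\ge(\delta_n+\ell_n)/960$ occurs infinitely often with probability at least $1/17$, and again $\Lambda>0$.

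By this upper bound and Theorem 2, the four statements about $U_n$ are equivalent, in turn, to

$$\delta_n\to0,\qquad\delta_n=\mathscr O\big(\sqrt{\log(n)/n}\big),\qquad\delta_n=\mathscr O(\ell_n),\qquad\delta_n=\mathscr O(n^{-1/2}).$$

The first holds exactly when $D$ is finite everywhere. For the others, insert a constant multiple of the rate for $q$ in (2), and use the monotonicity of $D$ between consecutive values of $q$. This gives the stated conditions. □

### A.6 Weak convergence

We use three facts from van der Vaart and Wellner (1996, Theorems 1.5.4, 1.5.6 and 2.10.3, and Section 2.1.2).

- Given convergence of the marginals, weak convergence to a tight limit is equivalent to the existence of finite partitions of the index set on whose parts the oscillation is asymptotically arbitrarily small in probability.
- The symmetric convex hull of a Donsker class is Donsker.
- The empirical process of a Donsker class is asymptotically equicontinuous in the standard deviation metric.

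**Sufficiency.** Fix $\gamma>0$. Choose $\omega>0$ with $\sum_{j\ge1}(1+j)^{-\gamma^2/\omega}\le\gamma$, and then $\eta>0$ with $qD_0(q)\le\omega$ for $q\le\eta$. Put $\delta=\gamma/\sqrt n$, and let $n$ be so large that $1/n\le\delta\le\eta$. By the definition of $D_0$ and (3),

$$1+M(\varepsilon,\delta)\le(1+\delta/\varepsilon)^{\omega/\delta}\qquad\text{for all }\varepsilon\le\eta. \tag{13}$$

Let $T_0\subseteq T$ be finite. Cut it from left to right into maximal pieces $J_l$ that contain no split of size at least $\eta$. There are at most $L:=1+M(\eta,\eta)<\infty$ pieces. Ordering the sizes as in Section A.4 and using (13), we obtain $\sum_lV_n(\delta,J_l)\le\gamma$.

Write $s(t)$ for the first time of the piece containing $t$. By Theorem 1,

$$P\Big\{\max_{t\in T_0}\|Z_t-Z_{s(t)}P_{s(t)t}\|>C_k\delta\Big\}\le C_k\big(\gamma+Le^{-\gamma\sqrt n}\big).$$

Divide the stochastic matrices into finitely many cells of diameter at most $\gamma^2/(L\sqrt k)$ in the operator norm. Label $t$ by its piece and by the cell of $P_{s(t)t}$. We have $E\max_t\sqrt n\|Z_{s(t)}\|\le L\sqrt k$. By Markov's inequality, outside an event of probability at most $\gamma+C_k(\gamma+Le^{-\gamma\sqrt n})$, all times $t,t'$ with the same label satisfy

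$$\sqrt n\,\|Z_t-Z_{t'}\|\le(2C_k+1)\gamma .$$

The labeling does not depend on $n$, and the number of labels is bounded independently of $T_0$. Let $T_0$ increase to $T$ and pass to a subsequence along which every label stabilizes. The limiting labels give a finite partition of $T$ with the same bound. Since $\gamma$ is arbitrary, weak convergence follows.

**Necessity.** Assume weak convergence. Then $U_n\to0$ in probability, so $\delta_n\to0$ by Theorem 2, and $D$ is finite everywhere. Suppose that $qD_0(q)>a>0$ along a sequence $q\to0$. Choose a constant $b\ge\sqrt a$ with

$$\limsup_n P\{\sqrt n\,U_n\ge b\}<1/40 .$$

For each $q$ in the sequence there is an $\varepsilon\le q$ with $1+M(\varepsilon,q)>(1+q/\varepsilon)^{a/q}$. In particular $M(\varepsilon,q)\to\infty$.

Fix $\eta>0$. From a largest family of such splits, discard those $(s,t,i)$ with $\max_{i'}\varepsilon(s,t,i')\ge\eta$. At most $M(\eta,\eta)<\infty$ are lost. For small $q$, the number $M$ of remaining splits therefore satisfies $1+M\ge(1+q/\varepsilon)^{a/(2q)}$.

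Put $n=\lceil b^2/q^2\rceil$ and $\delta=a/(240qn)$. For small $q$, Lemma 3 applies, and its first alternative has probability less than $1/40$. Since $\sqrt n\,\delta/2\to a/(480b)$, with probability at least $1/17-1/40$ some remaining split satisfies

$$\sqrt n\,\xi(s_r,t_r)(B_r)\ge\frac a{500\,b} .$$

The left side is the empirical process at the function $\mathbf 1_{\{X_{t_r}\in B_r\}}-P_{s_rt_r}(X_{s_r},B_r)$. This function is centered, and its variance is at most $k\eta$ by (10). It lies in $2k$ times the symmetric convex hull of the indicators $\mathbf 1_{\{X_t=j\}}$, which is a Donsker class containing $0$. As $a$ and $b$ do not depend on $\eta$, this contradicts asymptotic equicontinuity for small $\eta$. Theorem 4 is proved. □
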